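# Recovering the Intergenerational Copula from the Upward Rank Mobility Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The upward rank mobility curve gives, at each parental income rank, the probability that the child outranks the parent. The copula of the two incomes determines this curve. We show that, in the transformation model with a known link and otherwise unrestricted functional forms, the curve also determines the copula. We find exactly which curves occur: on the link scale, a curve must integrate to zero and have positive partial integrals. Two curves therefore either coincide or cross. Under stochastic monotonicity, ordering their partial integrals orders inequality of opportunity. If the parental index is also bounded, the copula and the rank-rank slope can be estimated from the parent's rank and a single binary indicator per family. The minimax rate is $\sqrt{\log n/n}$ under the logit link and $\sqrt{\log\log n/n}$ under the probit link.

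## 1 Introduction

Research on intergenerational mobility uses two kinds of summaries. The income elasticity (Solon, 1992) and the rank-rank slope (Chetty et al., 2014) describe how closely children's incomes track those of their parents. Directional measures describe who moves up. A leading example is the share of children from a given income class who outrank their parents (Bhattacharya and Mazumder, 2011). Lai, Shih, and Chen (2025) shrink the class to a single parental rank and obtain the *upward rank mobility curve*. They express it through the copula of parent and child income, and they estimate it by Bernstein smoothing and by distribution regression.

The curve appears to discard most of the copula. It records whether a child moved up, but not how far, and it treats all downward moves alike. Indeed, rearranging probability within a rectangle on one side of the diagonal, with the margins held fixed, changes the copula and leaves the curve intact. This raises two questions. Under the modeling assumptions commonly made about income transmission, what does the curve reveal about the copula? And which functions can be mobility curves at all?

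This paper answers both for the transformation model
$$
h(Y_1)=b(Y_0)+\varepsilon. \tag{1}
$$
Here $Y_0$ and $Y_1$ are parent and child income, $h$ is an unknown increasing function, $b$ is an unknown function, and $\varepsilon$ is an independent shock with known distribution function $\Lambda$. This is a distribution regression (Foresi and Peracchi, 1995; Chernozhukov et al., 2013) with link $\Lambda$, in which only the intercept varies with the threshold and parental income enters nonparametrically.

We show that in this model the curve discards nothing. With the probit link, for example, a function $u$ with integrable probit is a mobility curve if and only if
$$
\int_0^s\Phi^{-1}(u(t))\,dt>0\quad(0<s<1),\qquad \int_0^1\Phi^{-1}(u(t))\,dt=0,
$$
and it is then the curve of exactly one copula in the model. The directions of moves thus determine their sizes, the transition matrix, and the rank-rank slope.

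The characterization also changes how curves should be compared. One society's curve cannot lie above that of another with the same link. The partial integrals above, however, can be ordered, and for stochastically monotone models their ordering implies a Lorenz ordering of inequality of opportunity. Groups within one society can dominate each other, and we characterize their curves as well.

Finally, we measure the statistical cost of keeping only directions. Suppose that the child's income is replaced by the indicator of an upward move. For a bounded monotone parental index, we determine the minimax rate for the copula and the rank-rank slope. Relative to $n^{-1/2}$, the loss is a factor $\sqrt{\log n}$ for logit, $\sqrt{\log\log n}$ for probit, and a constant for the lighter-tailed links that we consider.

The closest identification result that we know is that of Frank (1996): an Archimedean copula is determined by its diagonal if the diagonal has slope two at one; see also Erdely et al. (2014). For a smooth exchangeable copula, the diagonal and the mobility curve carry the same information. Our copulas need not be exchangeable, and we also characterize the attainable curves. Identification arguments for transformation models, such as those of Horowitz (1996) and Chiappori et al. (2015), vary $y_0$ and $y_1$ separately in the conditional distribution function. They do not apply here, because the curve reveals that function at only one $y_1$ for each $y_0$.

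Our argument instead reads the curve as the drift of a random walk whose steps depend on its rank. For rank-based diffusions, Jourdain and Reygner (2013, Proposition 3.1) solve the stationary equation explicitly under a condition on the integrated drift analogous to ours. Stolyar (2020) constructs traveling waves for forward jumps at rank-dependent rates. The form of the condition and the use of Wasserstein contraction come from that literature. Our Lemma 1 is a discrete-time counterpart, where no explicit solution is available. The logarithmic rates are an instance of the irregular identification studied by Khan and Tamer (2010), and the integral that produces them also appears in the work of Bobkov and Ledoux (2019) on empirical Wasserstein distances.

Section 2 gives the characterization and the comparison results, and Section 3 treats conditional curves. Section 4 covers estimation, Section 5 works through examples, and Section 6 concludes. Proofs are in Appendix A.

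## 2 Upward Rank Mobility Curves in Transformation Models

### 2.1 Definition

Let $Y_0$ and $Y_1$ have continuous distribution functions $F_0$ and $F_1$, and let $U=F_0(Y_0)$ and $V=F_1(Y_1)$. Following Lai et al. (2025), put
$$
u(\tau,s)=\Pr(V>U+\tau\mid U=s),\qquad u(s)=u(0,s).
$$
We call $u(\cdot)$ *the curve*, and we identify curves that agree almost everywhere.

**Assumption 1.** The link $\Lambda$ has mean zero and a continuous, strictly positive density $\lambda$ of finite total variation $\ell$.

On the rank scale, model (1) is described by a Borel function $B:(0,1)\to\mathbb R$ with $b(Y_0)=B(U)$. We call $B$ the *index*. Let $A=A_B$ be the quantile function of $B(U)+\varepsilon$. It is an increasing $C^1$ bijection from $(0,1)$ onto $\mathbb R$, and $A(V)=B(U)+\varepsilon$. Hence the copula and the mobility measures are
$$
C_B(s,v)=\int_0^s\Lambda\big(A(v)-B(t)\big)\,dt,\qquad u(\tau,s)=1-\Lambda\big(A(s+\tau)-B(s)\big), \tag{2}
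$$
for $-s<\tau<1-s$. Adding a constant to $B$ changes neither. The child's rank is stochastically increasing in the parent's rank when $B$ is nondecreasing.

**Definition 1.** The *score* and the *cumulative score* of a curve $u:(0,1)\to(0,1)$ are
$$
z(s)=-\Lambda^{-1}\big(1-u(s)\big),\qquad D(s)=\int_0^s z(t)\,dt. \tag{3}
$$

For a symmetric link, $z=\Lambda^{-1}(u)$. In the model, $z=B-A$. The score is integrable whenever $B$ is integrable. It is also integrable whenever $B$ is nondecreasing, since then $\int|z|\le \mathrm E|\varepsilon|$ by (F2) in the Appendix.

### 2.2 Identification and Attainable Curves

The curve reveals only the difference $B-A$, and $A$ depends nonlinearly on all of $B$. The following theorem says that the difference is enough.

**Theorem 1.** *Let Assumption 1 hold, and let $u:(0,1)\to(0,1)$ be a Borel function with integrable score. There is an index $B$ such that $C_B$ has curve $u$ if and only if*
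$$
D(s)>0\quad\text{for all }s\in(0,1),\qquad D(1)=0. \tag{4}
$$
*In that case $B$ is unique up to an additive constant and null sets. In particular, the curve determines the copula.*

No smoothness, monotonicity, or moment condition is imposed on $B$. Condition (4) is therefore the entire testable content of the model for such a curve. Its equality part has an immediate consequence.

**Corollary 1.** *If two models with the same link have integrable scores and curves $u\ge\tilde u$, then their copulas are equal.*

Indeed, $z\ge\tilde z$ and both integrate to zero, so $z=\tilde z$. The index $\tilde B=0$ gives independence and the curve $1-s$ under every link. Thus, whatever the link, the curve of a model with dependence and integrable score must cross the line $1-s$.

**Remark 1.** The zero threshold is special. For $\tau>0$, rearranging $B$ on $(1-\tau,1)$ preserves $A$, and hence $u(\tau,\cdot)$, while generally changing the copula.

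**Remark 2.** The link has to be specified, since one curve can satisfy (4) for many links (see Section 5). An arbitrarily thin band of thresholds removes this need. The next proposition combines the differentiation argument of Horowitz (1996) with deconvolution.

**Proposition 1.** *Consider models $(\Lambda,B)$ and $(\tilde\Lambda,\tilde B)$ that satisfy Assumption 1. Suppose that both indices are continuous, $B$ is strictly increasing, and $\Lambda$ has a finite moment generating function near zero. If, for some $\tau_0>0$, the models give the same $u(\tau,s)$ whenever $0<\tau<\min(\tau_0,1-s)$, then the links agree up to scale and the copulas are equal.*

### 2.3 Dominance and Stability

By Corollary 1, pointwise dominance cannot rank societies that share a link. Cumulative scores can. Normalize an integrable index to have mean zero, so that $B(U)$ is the centered conditional mean of $h(Y_1)$ given parental income. The dispersion of this conditional mean is a standard notion of inequality of opportunity (Ferreira and Gignoux, 2011). For nondecreasing $B$, its absolute Lorenz curve is $J(s)=\int_0^sB$.

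Let $\mathcal B_M$ be the set of nondecreasing indices with $\sup B-\inf B\le M$, and put
$$
\kappa=\sup_x\,[\Lambda(x+M)-\Lambda(x)]<1.
$$

**Theorem 2.** *Let Assumption 1 hold, and let $B$ and $\tilde B$ be nondecreasing and integrable, with mean zero.*

*(i) If $D\ge\tilde D$ on $(0,1)$, then $J\ge\tilde J$ on $(0,1)$. That is, $B(U)$ is smaller than $\tilde B(U)$ in the convex order.*

*(ii) If $B,\tilde B\in\mathcal B_M$, then*
$$
\|C_B-C_{\tilde B}\|_\infty\le\frac{\ell}{1-\kappa}\,\|D-\tilde D\|_\infty. \tag{5}
$$

The hypothesis of (i) holds if $u$ lies above $\tilde u$ up to some rank and below it afterwards, because $D-\tilde D$ then rises from zero and returns to zero. This single crossing can be checked without knowing the common link. It implies that the society whose poorer children move up more often has less inequality of opportunity.

Part (ii) shows that recovering the copula is a well-posed problem. Only the integrals of the score need to be accurate. For the logit link, the constant in (5) is $(1+e^{M/2})/4$.

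## 3 Conditional Upward Rank Mobility Curves

To compare groups $X$, Lai et al. (2025) keep the population ranks $U$ and $V$ and consider
$$
u_c(x;\tau,s)=\Pr(V>U+\tau\mid U=s,\,X=x).
$$
We let the index in (1) depend on $X$, with $\varepsilon$ independent of $(U,X)$. Then $A(V)=B(U,X)+\varepsilon$, where $A$ is the quantile function of the right-hand side. Define the conditional score by $z(s,x)=-\Lambda^{-1}(1-u_c(x;0,s))$.

**Theorem 3.** *Let Assumption 1 hold and fix the law of $(U,X)$. A family of curves $u_c(x;0,s)$ with $\mathrm E|z(U,X)|<\infty$ is generated by some index $B(s,x)$ if and only if*
$$
\mathrm E\big[z(U,X)\,1\{U\le s\}\big]>0\quad\text{for all }s\in(0,1),\qquad \mathrm E\,z(U,X)=0. \tag{6}
$$
*In that case the curves determine $A$ up to an additive constant, and they determine the law of $(U,V,X)$ through*
$$
u_c(x;\tau,s)=1-\Lambda\big(A(s+\tau)-A(s)-z(s,x)\big),\qquad -s<\tau<1-s.
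$$

Condition (6) restricts only the average score, so one group can dominate another. The last display shows that dominance at $\tau=0$ then extends to every threshold, including the negative thresholds that describe downward moves. For a fixed law of $(U,X)$, however, no group's curve can rise unless some curve falls somewhere.

## 4 Estimation from Upward Mobility Indicators

We observe $n$ independent copies of $(U,\,1\{V>U\})$, where the ranks are population ranks. The law of these data is equivalent to the curve, so this experiment isolates the information that the curve contains. We assume that $B\in\mathcal B_M$ for a given $M>0$. The index may have jumps.

**Assumption 2.** The density $\lambda$ is even and twice continuously differentiable. For some $\alpha\ge0$, with $\omega(x)=(1+|x|)^\alpha$,
$$
\lambda\asymp\omega\,\Lambda(1-\Lambda),\qquad|\lambda'|\lesssim\omega\lambda,\qquad|\lambda''|\lesssim\omega^2\lambda\quad\text{on }\mathbb R.
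$$

Here $\lesssim$ means inequality up to a constant, and $\asymp$ means $\lesssim$ in both directions. The logit link has $\alpha=0$ and the probit link has $\alpha=1$. Densities proportional to $\exp\{-(1+x^2)^{(1+\alpha)/2}\}$ cover every $\alpha\geq0$.

### 4.1 A Class-Based Estimator

Divide the parental ranks into $k=\lfloor\sqrt n\rfloor$ classes of equal width. Let $N_j$ be the number of families in class $j$. Let $\hat\upsilon_j$ be the share of their children who move up, clipped to $[1/k,\,1-1/k]$. Apart from the clipping, this is the sample measure of Bhattacharya and Mazumder (2011). With $q=\Lambda^{-1}$, set
$$
\hat z_j=q(\hat\upsilon_j)-\frac{\hat\upsilon_j(1-\hat\upsilon_j)}{2N_j}\,q''(\hat\upsilon_j),\qquad \hat D_j=\frac1k\sum_{i\le j}\hat z_i, \tag{7}
$$
and put $\hat z_j=0$ if $N_j=0$. The second term in $\hat z_j$ cancels the leading bias of the first.

Write $D_B$ for the cumulative score of $C_B$. Choose $\hat B\in\mathcal B_M$ to minimize $\max_j|D_{\hat B}(j/k)-\hat D_j|$ up to an error of $1/k$, and let $\hat C=C_{\hat B}$. The rank-rank slope $\rho(C)=12\iint C-3$ is estimated by $\rho(\hat C)$.

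### 4.2 Asymptotic Properties

Define
$$
r_n=\sqrt{L_n/n},\qquad
L_n=\begin{cases}(\log n)^{(1-\alpha)/(1+\alpha)},&0\le\alpha<1,\\ \log\log n,&\alpha=1,\\ 1,&\alpha>1.\end{cases}
$$

**Theorem 4.** *Let Assumptions 1 and 2 hold. There are constants $c,c'>0$, depending only on $\Lambda$ and $M$, such that for all large $n$,*
$$
\sup_{B\in\mathcal B_M}\mathrm E\,\|\hat C-C_B\|_\infty\le c'r_n,\qquad
\inf_{\tilde\rho}\sup_{B\in\mathcal B_M}\mathrm E\,|\tilde\rho-\rho(C_B)|\ge c\,r_n.
$$
*The infimum is over all estimators based on the observed data.*

Since $|\rho(C)-\rho(\tilde C)|\le12\|C-\tilde C\|_\infty$, the minimax rate is $r_n$ for both the copula and the rank-rank slope. If $V$ itself were observed, the empirical distribution function would give the rate $n^{-1/2}$. The extra factor $\sqrt{L_n}$ comes from the extreme ranks. There the direction of a move is nearly certain, so each indicator says little about the score, yet the score enters $D$ with full weight. The probit link is the boundary case at which this loss is still unbounded.

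## 5 Examples

**Gaussian copula.** Under the probit link, the index $B=\theta\,\Phi^{-1}/\sqrt{1-\theta^2}$ gives the Gaussian copula with correlation $\theta$. Its score is $-c\,\Phi^{-1}(s)$, with $c=\sqrt{(1-\theta)/(1+\theta)}$. By Theorem 1, a curve $\Phi(a-c\,\Phi^{-1}(s))$ is attainable exactly when $a=0$ and $c>0$. The only copula in the probit model that produces it is then Gaussian, with $\theta=(1-c^2)/(1+c^2)$.

This curve is decreasing and satisfies $u(1-s)=1-u(s)$, so it also meets (4) under the logit link. It is therefore the curve of exactly one logit model. For $\theta>0$, Proposition 1 shows that the copula of that model is not the Gaussian one.

**Frank copula.** Under the logit link, $B(s)=\theta s$ with $\theta\neq0$ gives the Frank copula, with score
$$
z(s)=\log\frac{1-e^{-\theta(1-s)}}{1-e^{-\theta s}}.
$$
For $\theta>0$ it belongs to the class in Theorem 4 with $M=\theta$.

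**Clayton copula.** The Clayton copula with parameter $\theta>0$ arises from $B(s)=\theta\log s$ and the centered version of the link $(1+e^{-x})^{-1-1/\theta}$. For $\theta=1$, the curve is $1-(2-s)^{-2}$. Its logit is $\log((1-s)(3-s))$, which integrates to $\log(27/4)-2\ne0$. The curve alone therefore rejects every logit model, whatever $h$ and $b$ may be.

## 6 Conclusion

In a transformation model with a known link, the upward rank mobility curve is a complete description of dependence, subject only to condition (4). Under stochastic monotonicity, the cumulative score is the natural object for comparing societies and for estimation. Keeping only the direction of each move costs at most a factor $\sqrt{\log n}$ over the classes studied here.

Two questions remain open. We have not characterized which of the curves in Theorem 1 come from a monotone index. Theorem 4 also uses population ranks, and we have not analyzed the effect of replacing them with sample ranks.

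## Appendix A Proofs

We use two standard facts. Neither requires $\xi$ or $\eta$ to be integrable.

**(F1)** If $\xi\overset d=\eta$, $\mathrm E|\eta-\xi|<\infty$, and $f$ is Lipschitz, then $\mathrm E[f(\eta)-f(\xi)]=0$. To see this, truncate $f$ at $\pm K$ and apply dominated convergence.

**(F2)** If $\xi$ and $\eta$ have quantile functions $Q_\xi$ and $Q_\eta$, then for $K\ge0$,
$$
\int_0^1(|Q_\eta-Q_\xi|-K)_+\le\mathrm E(|\eta-\xi|-K)_+.
$$
Indeed, $\mathrm E(\eta-\xi-K)_+=\int\Pr(\xi\le t,\ \eta>t+K)\,dt$, and for given margins the comonotone coupling minimizes the integrand. Add the same bound with $\xi$ and $\eta$ exchanged.

### Proof of Theorems 1 and 3

**Lemma 1.** *Let $U$ be uniform on $(0,1)$. Let $Z$ be integrable, with a continuous and strictly increasing conditional distribution function given $U$. Put $D(v)=\mathrm E[Z\,1\{U\le v\}]$. There is a nondecreasing $A:(0,1)\to\mathbb R$ with*
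$$
A(U)+Z\overset d=A(U) \tag{A.1}
$$
*if and only if $D$ satisfies (4). The solution is unique up to an additive constant.*

*Proof.* The variable $A(U)+Z$ always has a continuous, strictly increasing distribution function. A solution of (A.1) is its quantile function, and is therefore an increasing homeomorphism from $(0,1)$ onto $\mathbb R$.

*Necessity.* Put $\xi=A(U)$ and $\eta=\xi+Z$. Fact (F1) with $f(x)=x$ gives $D(1)=0$. Now fix $v\in(0,1)$, let $y=A(v)$, and let $E_y$ be the event that $\xi\le y<\eta$ or $\eta\le y<\xi$. Checking the four cases shows that
$$
\min(\eta,y)-\min(\xi,y)=Z\,1\{U\le v\}-|\eta-y|\,1_{E_y}.
$$
By (F1),
$$
\mathrm E[Z\,1\{U\le v\}]=\mathrm E\big[|\eta-y|\,1_{E_y}\big]\le\mathrm E\big[|Z|\,1_{E_y}\big]. \tag{A.2}
$$
The middle term is positive, so $D(v)>0$.

*Existence.* Assume (4). For $\varphi\in L^1(0,1)$, let $\mathcal T\varphi$ be the quantile function of $\varphi(U)+Z$. By (F2) with $K=0$, the map $\mathcal T$ is nonexpansive on $L^1$. For $\delta\in(0,1)$, the contraction $\varphi\mapsto\mathcal T((1-\delta)\varphi)$ therefore has a fixed point $A_\delta$, which is an increasing homeomorphism onto $\mathbb R$. With $R_\delta=\delta A_\delta(U)$ and $Z_\delta=Z-R_\delta$,
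$$
A_\delta(U)+Z_\delta\overset d=A_\delta(U). \tag{A.3}
$$
Taking means gives $\mathrm ER_\delta=\mathrm EZ=0$. Since $A_\delta$ is increasing, $\mathrm E[R_\delta1\{U\le v\}]\le0$. Hence $\mathrm E[Z_\delta1\{U\le v\}]\ge D(v)$.

The function $\delta A_\delta$ is the difference between the quantile functions of $(1-\delta)A_\delta(U)+Z$ and $(1-\delta)A_\delta(U)$. By (F2), $\mathrm E(|R_\delta|-K)_+\le\mathrm E(|Z|-K)_+$ for all $K\geq0$. The families $\{R_\delta\}$ and $\{Z_\delta\}$ are thus uniformly integrable.

Fix $0<v_1<v_2<1$ and put $\Delta_\delta=A_\delta(v_2)-A_\delta(v_1)$. Apply (A.2) to the solution (A.3), and average over $y\in[A_\delta(v_1),A_\delta(v_2)]$. The set of $y$ for which $E_y$ occurs has length $|Z_\delta|$, so
$$
0<\min_{[v_1,v_2]}D\le\mathrm E\big[|Z_\delta|\min(1,|Z_\delta|/\Delta_\delta)\big].
$$
By uniform integrability, the right-hand side would tend to zero along any sequence with $\Delta_\delta\to\infty$. Hence $\sup_\delta\Delta_\delta<\infty$.

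Helly's theorem now gives a sequence $\delta\to0$ along which $A_\delta-A_\delta(1/2)$ converges almost everywhere to a finite nondecreasing function $A$. With $c_\delta=\delta A_\delta(1/2)$, it follows that $R_\delta-c_\delta\to0$ almost surely. Since $\{R_\delta\}$ is uniformly integrable, the constants $c_\delta$ are bounded and this convergence also holds in $L^1$. Then $\mathrm ER_\delta=0$ forces $c_\delta\to0$, so $R_\delta\to0$ almost surely. Subtract $A_\delta(1/2)$ from both sides of (A.3) and pass to the limit to obtain (A.1).

*Uniqueness.* Let $A$ and $\tilde A$ be solutions. Put $\xi=A(U)$, $\tilde\xi=\tilde A(U)$, $\eta=\xi+Z$, and $\tilde\eta=\tilde\xi+Z$. The pairs $(\xi,\tilde\xi)$ and $(\eta,\tilde\eta)$ have the same continuous margins, and the first is comonotone. Therefore
$$
H(t,r)=\Pr(\tilde\eta\le t,\ \eta>r)-\Pr(\tilde\xi\le t,\ \xi>r)
$$
is continuous and nonnegative.

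Fix $c\in\mathbb R$. Let $I=[\tilde\xi,\xi-c)$, which may be empty, and note that $[\tilde\eta,\eta-c)=I+Z$. By Fubini's theorem,
$$
\int_{-K}^KH(t,t+c)\,dt=\mathrm E\Big[\mathrm{Leb}\big((I+Z)\cap[-K,K]\big)-\mathrm{Leb}\big(I\cap[-K,K]\big)\Big].
$$
The quantity in brackets is at most $|Z|$ in absolute value and vanishes for all large $K$. By dominated convergence, $\int H(t,t+c)\,dt=0$. As $c$ is arbitrary, $H\equiv0$, so the two pairs have the same law.

It follows that $\tilde\eta=\psi(\eta)$ almost surely, where $\psi=\tilde A\circ A^{-1}$ is continuous. Thus
$$
\psi(\eta)-\eta=\tilde\xi-\xi=\psi(\xi)-\xi\quad\text{almost surely.}
$$
The support of $(\xi,\eta)$ is $\mathbb R^2$, so $\psi(x)-x$ is constant. ∎

Theorem 1 is the case of Theorem 3 in which $X$ is constant. To prove Theorem 3, put $Z=z(U,X)+\varepsilon$. This variable satisfies the hypotheses of Lemma 1, and
$$
\mathrm E[Z\,1\{U\le s\}]=\mathrm E[z(U,X)\,1\{U\le s\}].
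$$
If $B$ generates the curves, then $B(U,X)=A_B(U)+z(U,X)$ almost surely. Hence $A_B(U)+Z=B(U,X)+\varepsilon$ has quantile function $A_B$, which means that $A_B$ solves (A.1). Conversely, if $A$ solves (A.1), then the index $B(s,x)=A(s)+z(s,x)$ has $A_B=A$ and generates the curves. Lemma 1 now gives the criterion and the uniqueness. The formula for $u_c$ follows by substituting $B=A+z$. ∎

### Proof of Proposition 1

Let $\chi=\tilde\Lambda^{-1}\circ\Lambda$, which is $C^1$ with positive derivative. On the connected open set $O=\{(s,v):0<s<v<1,\ v-s<\tau_0\}$, equation (2) gives
$$
\chi\big(A(v)-B(s)\big)=\tilde A(v)-\tilde B(s).
$$
Differentiating in $v$ yields $\chi'(A(v)-B(s))=\tilde A'(v)/A'(v)$. For fixed $v$, the argument of $\chi'$ sweeps out an open interval as $s$ varies. Hence $\chi'$ is locally constant on the image of $O$ under $(s,v)\mapsto A(v)-B(s)$. That image is connected, so $\chi'$ equals a constant $c>0$ there.

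It follows that $\tilde A-cA$ and $\tilde B-cB$ are constant. For some constant $c_0$, therefore,
$$
cB(U)+\tilde\varepsilon\overset d=cB(U)+c\varepsilon+c_0.
$$
The characteristic function of $cB(U)$ is nonzero near the origin, so those of $\tilde\varepsilon$ and $c\varepsilon+c_0$ agree there. These two variables then have the same moments, and the condition on the moment generating function makes their laws equal. Zero means give $c_0=0$. The two models thus differ only by scale and by a shift of the index. ∎

### Proof of Theorem 2

Put $g=B-\tilde B$ and $G=J-\tilde J$, so that $G'=g$ almost everywhere and $G(0)=G(1)=0$. For $t\in[0,1]$, let $B_t=\tilde B+tg$ and $A_t=A_{B_t}$. Each $B_t$ is nondecreasing. Fix $v\in(0,1)$. Since $\lambda$ is bounded, continuous, and positive, the implicit function theorem applies to $\int\Lambda(A_t(v)-B_t(s))\,ds=v$ and gives
$$
\partial_tA_t(v)=\frac{\int f_tg}{\int f_t},\qquad f_t(s)=\lambda\big(A_t(v)-B_t(s)\big). \tag{A.4}
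$$

Next, $\int_0^vA_t=vA_t(v)-\mathrm E(A_t(v)-B_t(U)-\varepsilon)_+$. On differentiating in $t$, the terms in $\partial_tA_t(v)$ cancel, leaving $\int g(s)\Lambda(A_t(v)-B_t(s))\,ds$. Therefore
$$
\int_0^v(A-\tilde A)=\int_0^1g(s)\,k_v(s)\,ds,\qquad k_v(s)=\int_0^1\Lambda\big(A_t(v)-B_t(s)\big)\,dt.
$$
The function $k_v$ is nonincreasing with values in $(0,1)$. The measure $\mu_v=-dk_v$ on $(0,1)$ thus has total mass at most one, and every compact subset of $(0,1)$ has mass less than one. Integrating by parts and using $D(v)=J(v)-\int_0^vA$, we obtain
$$
G(v)=D(v)-\tilde D(v)+\int G\,d\mu_v. \tag{A.5}
$$

*(i)* Suppose that $\min G=-m<0$. The set $S$ of minimizers is a compact subset of $(0,1)$. For $v\in S$, either $\mu_v$ has total mass less than one or it charges the complement of $S$. In both cases $\int G\,d\mu_v>-m$. Since $D(v)\ge\tilde D(v)$, this contradicts (A.5).

*(ii)* Now $B_t\in\mathcal B_M$, so $\mu_v$ has mass at most $\kappa$. By (A.5), $\|G\|_\infty\le\|D-\tilde D\|_\infty/(1-\kappa)$. By (2) and (A.4), for $r\in(0,1)$,
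$$
\partial_tC_{B_t}(r,v)=\int_0^1g\,f_t\,\big(\vartheta-1_{(0,r]}\big),\qquad\vartheta=\frac{\int_0^rf_t}{\int_0^1f_t}\in[0,1].
$$
The total variation of $f_t(\vartheta-1_{(0,r]})$ on $(0,1)$ is at most
$$
(1-\vartheta)\big[\mathrm{TV}_{(0,r]}f_t+f_t(r)\big]+\vartheta\big[\mathrm{TV}_{[r,1)}f_t+f_t(r)\big].
$$
Each bracket is at most $\ell$, because $B_t$ is monotone and $\lambda$ vanishes at $\pm\infty$. Integration by parts gives $|\partial_tC_{B_t}(r,v)|\le\ell\|G\|_\infty$, and (5) follows on integrating over $t$. ∎

### Proof of Theorem 4

Throughout, $n$ is large and implicit constants depend only on $\Lambda$ and $M$. Put
$$
\nu(p)=p(1-p),\qquad\Omega(p)=\omega(q(p))\ge1,\qquad\gamma=\frac{2\alpha}{1+\alpha},\qquad w(x)=\frac1{x\log^\gamma(1/x)}.
$$

*Step 1: the link.* Assumption 2 gives $(\operatorname{logit}\Lambda)'\asymp\omega$. Integrating, $\log(1/\nu(\Lambda(x)))\asymp(1+|x|)^{1+\alpha}$, so $\Omega(p)^2\asymp\log^\gamma(1/\nu(p))$. Differentiating $q'=1/\lambda(q)$ twice then yields
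$$
|q^{(i)}(p)|\lesssim\nu(p)^{-i}\quad(i=1,2,3),\qquad\sigma^2(p):=\nu(p)\,q'(p)^2\asymp w(\nu(p)). \tag{A.6}
$$
The function $w$ decreases on $(0,e^{-2}]$, and $\int_{n^{-a}}^{e^{-2}}w\asymp L_n$ for each fixed $a>0$. Since $|(\log\lambda)'|\lesssim\omega$, we also have
$$
\lambda(y)\asymp\lambda(x)\quad\text{and}\quad|\lambda'(y)|\lesssim\omega(x)\lambda(x)\qquad\text{whenever }|y-x|\le1/\omega(x). \tag{A.7}
$$

*Step 2: the curve.* Let $B\in\mathcal B_M$. Because $q(v)+\inf B\le A(v)\le q(v)+\sup B$,
$$
|A(v)-B(s)-q(v)|\le M\quad\text{for all }s,v.\qquad\text{In particular, }|z+q|\le M. \tag{A.8}
$$
In the identity $s=\int\Lambda(A(s)-B(t))\,dt$, the integrand lies in $[1-u(s),\,1-u(s)+\kappa]$ for $t\le s$. It lies in $[1-u(s)-\kappa,\,1-u(s)]$ for $t\ge s$. Hence
$$
1-u(s)\ge(1-\kappa)s,\qquad u(s)\ge(1-\kappa)(1-s). \tag{A.9}
$$
For $v\le1/2$, Assumption 2 and (A.8) give
$$
\frac1{A'(v)}=\int\lambda\big(A(v)-B(t)\big)\,dt\gtrsim\Omega(v)\int\Lambda\big(A(v)-B(t)\big)\,dt=v\,\Omega(v).
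$$
By symmetry, $A'(v)\lesssim1/(\nu(v)\Omega(v))$ for all $v$.

*Step 3: aggregation bias.* Let $\upsilon_j$ and $z_j$ be the averages of $u=\Lambda(z)$ and of $z$ over class $j$. Let $\beta_j$ be the oscillation of $B$ over that class, and put $m_j=\min(j,k+1-j)$. By (A.9), $\nu(\upsilon_j)\gtrsim m_j/k$. We claim that
$$
|q(\upsilon_j)-z_j|\lesssim\beta_j+m_j^{-2}. \tag{A.10}
$$

First let $1<j<k$. Write $o_j$ for the oscillation of $z$ over the class and $\omega_j=\omega(z_j)$. By (A.6) and (A.8), $\omega_j\asymp\Omega(v)$ for $v$ in the class. Step 2 then gives $o_j\le\beta_j+a_j$ with $a_j\lesssim1/(m_j\omega_j)$.

Both $q(\upsilon_j)$ and $z_j$ lie between the infimum and supremum of $z$ over the class, so they differ by at most $o_j$. If $o_j\le1/\omega_j$, a Taylor expansion about $z_j$ and (A.7) give $|\upsilon_j-\Lambda(z_j)|\lesssim\omega_j\lambda(z_j)o_j^2$, and hence $|q(\upsilon_j)-z_j|\lesssim\omega_jo_j^2$. In all cases,
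$$
|q(\upsilon_j)-z_j|\lesssim\min(o_j,\omega_jo_j^2)\le2\beta_j+4\omega_ja_j^2,
$$
which proves (A.10) for these classes.

For $j=1$, (A.6) gives $0\le q(1/k)-q(s)\lesssim\log(1/(ks))$ on $(0,1/k]$. With (A.8), this shows that $z_1=-q(1/k)+O(1)$. By (A.8) and (A.9),
$$
(1-\kappa)/(2k)\le1-\upsilon_1\le\Lambda\big(q(1/k)+M\big),
$$
so $q(\upsilon_1)=-q(1/k)+O(1)$ as well. The case $j=k$ is symmetric.

*Step 4: one class.* Let $S\sim\mathrm{Bin}(N,p)$ with $N\ge k/2$, and suppose that $m=k\min(p,1-p)\gtrsim1$. Let $\hat p$ be the clipped value of $S/N$, and form $\hat z$ as in (7). We claim that
$$
|\mathrm E\hat z-q(p)|\lesssim m^{-3/2},\qquad\operatorname{Var}\hat z\lesssim\sigma^2(p)/k+m^{-2}. \tag{A.11}
$$

By symmetry, take $p\le1/2$. Put $T=(S/N-p)/p$. Since $Np\gtrsim m\gtrsim1$, the binomial moments satisfy $\mathrm E|T|^i\lesssim m^{-i/2}$ for $i\le10$. Define $R$ by
$$
\hat z-q(p)=q'(p)\,pT+\tfrac12q''(p)\big(p^2T^2-\nu(p)/N\big)+R.
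$$
The first two terms on the right have mean zero. Their second moments are $\sigma^2(p)/N$ and $O(m^{-2})$. It is therefore enough to show that $\mathrm ER^2\lesssim m^{-3}$.

We start with a bound that holds for every outcome. By (A.6), the correction term in (7) is $O(1)$, and $|q(\hat p)-q(p)|\lesssim|\operatorname{logit}\hat p-\operatorname{logit}p|$. Moreover,
$$
-\log(2m)\le\operatorname{logit}\hat p-\operatorname{logit}p\le\log(\hat p/p)-\log(1-\hat p).
$$
Here $\hat p/p\le1+|T|+1/m$. If $\hat p\le3/4$, then $-\log(1-\hat p)\le\log4$. Otherwise $pT>1/4$, and $-\log(1-\hat p)\le k=m/p\le4m|T|$. Altogether $|R|\lesssim m(1+|T|)^2$, which settles the case $m<2$.

Now let $m\ge2$. On $\{|T|>1/2\}$, the same bound gives $|R|\lesssim m|T|^5$. On $\{|T|\le1/2\}$, no clipping occurs. Expanding $q$ to second order and $\nu q''$ to order zero, (A.6) gives $|R|\lesssim|T|^3+|T|/m$. Each of these bounds has second moment $O(m^{-3})$, which proves (A.11).

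*Step 5: the upper bound.* By Chernoff's inequality, the event $\{\min_jN_j\ge k/2\}$ fails with probability at most $ke^{-k/8}$. This is negligible because the loss is at most one. Condition on class sizes for which the event holds. The numbers of upward movers are then independent $\mathrm{Bin}(N_j,\upsilon_j)$ variables.

By (A.10) and (A.11), the accumulated bias satisfies
$$
\frac1k\sum_j|\mathrm E\hat z_j-z_j|\lesssim\frac1k\sum_j\big(\beta_j+m_j^{-3/2}\big)\lesssim\frac1k.
$$
By (A.6) and $\nu(\upsilon_j)\gtrsim m_j/k$, we have $k^{-1}\sum_j\sigma^2(\upsilon_j)\lesssim L_n$. Doob's inequality and (A.11) therefore give
$$
\mathrm E\max_j|\hat D_j-\mathrm E\hat D_j|^2\le\frac4{k^2}\sum_j\operatorname{Var}\hat z_j\lesssim\frac{L_n}n.
$$
Thus $e_n=\max_j|\hat D_j-D_B(j/k)|$ has mean $O(r_n)$.

By the choice of $\hat B$, the difference $D_{\hat B}-D_B$ is at most $2e_n+1/k$ in absolute value on the grid. By (A.8), it is $2M$-Lipschitz. Hence $\|D_{\hat B}-D_B\|_\infty\le2e_n+(1+M)/k$, and Theorem 2(ii) completes the upper bound.

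*Step 6: the lower bound.* Let $s_0=e^{-2}$ and $s_n=n^{-1/4}$, and put $L=\int_0^{s_0}w(s\vee s_n)\,ds\asymp L_n$. We compare the index zero with the index $g$ given by
$$
g(s)=-(nL)^{-1/2}\,w(s\vee s_n)\ \text{ on }(0,s_0],\qquad g=0\ \text{ on }(s_0,\tfrac12],\qquad g(1-s)=-g(s).
$$
This function is nondecreasing with mean zero, and
$$
\|g\|_\infty\lesssim n^{-1/4},\qquad\int|g|\asymp r_n,\qquad\int\frac{g^2}{\sigma^2}\lesssim\frac1n. \tag{A.12}
$$
In particular, $g\in\mathcal B_M$.

Let $\Gamma$ be the distribution function of the difference of two independent shocks. It is symmetric, with a continuous positive density. Under $g$, we have $\mathrm E[V\mid U=s]=\int\Gamma(g(s)-g(t))\,dt$, and so
$$
\rho(C_g)=6\iint(s-t)\Big[\Gamma\big(g(s)-g(t)\big)-\tfrac12\Big]\,ds\,dt.
$$
The integrand is nonnegative. Restricting it to $s\le s_0$ and $1/2\le t<1-s_0$ gives $\rho(C_g)\gtrsim\int|g|\asymp r_n$, whereas $\rho(C_0)=0$.

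It remains to show that the two models are hard to distinguish. Put $d(s)=A_g(s)-q(s)$, so that $|d|\le\|g\|_\infty$. For $s\in[n^{-2},1-n^{-2}]$, we have $\Omega(s)\lesssim\log n$ and hence $\Omega(s)\|g\|_\infty\to0$ uniformly. Thus (A.7) applies to the identity
$$
\int\Big[\Lambda\big(q(s)+d(s)-g(t)\big)-\Lambda\big(q(s)\big)\Big]\,dt=0.
$$
Expanding to first order and using $\int g=0$ gives $|d(s)|\lesssim\Omega(s)\big(d(s)^2+\int g^2\big)$. The term in $d(s)^2$ can be absorbed into the left-hand side. By (A.12), uniformly on this interval,
$$
|d(s)|\lesssim n^{-1/4}\,r_n\log n=o(n^{-1/2}).
$$

The two curves satisfy $1-u_0(s)=s$ and $1-u_g(s)=\Lambda(q(s)+d(s)-g(s))$. Bound the squared Hellinger distance between the laws of one observation by the $\chi^2$ divergence on this interval, and trivially outside it. By (A.7), (A.12), and $1/\sigma^2\lesssim1$, that distance is at most
$$
4n^{-2}+\int_{n^{-2}}^{1-n^{-2}}\frac{(u_g-u_0)^2}{\nu}\ \lesssim\ n^{-2}+\int_{n^{-2}}^{1-n^{-2}}\frac{g^2+d^2}{\sigma^2}\ \lesssim\ \frac1n.
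$$
The Hellinger affinity of the two $n$-sample laws is therefore bounded away from zero. By Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2), every test between the two laws then has maximal error probability bounded away from zero. Since the two values of $\rho$ differ by at least a constant times $r_n$, the lower bound follows. ∎
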